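# Worst-case model size of naive forward regression in multivariate linear regression with many responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Naive forward regression (NFR) runs forward regression on each of $q$ responses and pools the selected predictors. We study how many of the $p$ predictors it holds when it first covers the $s$ relevant ones. We assume a common support, sub-Gaussian data, a minimal signal condition, and a predictor covariance matrix with condition number at most a fixed $\kappa>1$. Let $\gamma=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$ and $\Gamma=(\log s)^2/(4\gamma)$, and let $s\to\infty$ with $\log p\ge\Gamma$. When $\log q=o(\Gamma)$, the worst-case size is $qs^{1+o(1)}$, so the factor $q$ separating NFR from unified forward regression cannot be removed. For larger $q$ the size saturates. It is at most $\exp\{(c_\kappa+o(1))\Gamma\}$ with an explicit $c_\kappa<2$, and a Gaussian example reaches $\exp\{(1-o(1))\Gamma\}$. If we then let $\kappa\downarrow1$, the bounds meet. The constant $c_\kappa$ tends to one, and for $\log q\sim\tau\Gamma$ with $0<\tau<1$, the exponent of $s$ in the worst-case size per response tends to $\sqrt{1-\tau}$.

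**KEYWORDS** Condition number; forward regression; lower bound; multivariate regression; variable screening

## 1. Introduction

Many studies in genomics and imaging regress a large number of responses on one high-dimensional set of covariates. Variable screening aims to keep every relevant covariate while discarding most of the others (Fan & Lv, 2008). A screening method is therefore judged by the size of its model at the moment the relevant covariates are covered.

For a single response, Wang (2009) established the sure screening property of forward regression. Under sparse eigenvalue conditions, a number of selections proportional to the number $s$ of relevant predictors is enough. Zhang (2011) proved this for orthogonal matching pursuit, and Kozbur (2017) for forward regression. Su (2018) located the first false selection under independent random designs.

With $q$ responses there are two natural extensions. Unified forward regression (UFR) builds one path from the summed residual sums of squares (Bizuayehu et al., 2022; Kolar & Xing, 2010). Naive forward regression (NFR) builds $q$ paths and takes their union. Bizuayehu et al. (2022) gave a guarantee for NFR whose step count is $q$ times the one they gave for UFR. Both counts are upper bounds, and they do not show whether the $q$ paths can really be different. The paths share a design and a support, so they might repeat one another's mistakes. To our knowledge, the best available bound on the size of the union is $O(qs)$, obtained by adding up the single-response bounds. We know of no matching lower bound and of no upper bound free of $p$ and $q$.

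In this study we give both, for a common support and a covariance matrix of bounded condition number. The factor $q$ is necessary whenever $\log q=o(\log^2s)$, even if the responses have nearly equal coefficients. Yet all paths stay inside one deterministic set of size $\exp\{O(\log^2s)\}$. For every condition number, we determine the logarithm of this worst-case saturation level within a factor smaller than two. In the limit of nearly orthogonal designs we obtain the exact constant and the whole curve leading to saturation.

Several tools are borrowed. We grow sets of coordinates by their leverage, as in the iterative peeling of Kelner et al. (2023), who used it to isolate sparse near-dependencies in ill-conditioned designs. We use the exponential weighting of Combes and Thomas (1973), the decay argument of Demko et al. (1984), and classical complex interpolation. Our example uses sign changes to steer a flat vector to a chosen Hadamard vector, a device familiar from Bernstein and Vazirani (1997). A related object is the structural set of Ewald and Schneider (2017), which collects the predictors that the lasso selects for some response. There the response is unrestricted and the set can contain every predictor.

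Section 2 gives the notation and assumptions. Sections 3 and 4 present the upper and lower bounds, and Section 5 combines them. Section 6 concludes. All proofs are in the Appendix.

## 2. Notation and assumptions

We observe $n$ independent copies of $(\mathbf y,\mathbf x)\in\mathbb R^q\times\mathbb R^p$, where

$$\mathbf y=B^\top\mathbf x+\boldsymbol\varepsilon. \tag{1}$$

Let $\Sigma=\operatorname{cov}(\mathbf x)$ and let $\beta_j$ be the $j$th column of $B$. Let $S$ index the nonzero rows of $B$, and put $s=|S|$ and $\beta_{\min}=\min_{a\in S}\min_j|B_{aj}|$. The model may depend on $n$. Write $\Delta=\{n^{-1}\log(npq)\}^{1/2}$ and $[m]=\{1,\dots,m\}$. The Euclidean and operator norms are both denoted by $\|\cdot\|$.

At each step, forward regression adds the predictor that most reduces the residual sum of squares (RSS), with ties broken arbitrarily. Let $S_j^{(\ell)}$ be its model for response $j$ after $\ell$ steps, and let $S_{\rm NFR}^{(\ell)}=\bigcup_jS_j^{(\ell)}$. The quantity of interest is

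$$N_{\rm NFR}=|S_{\rm NFR}^{(\ell_*)}|,\qquad \ell_*=\min\{\ell:S\subset S_{\rm NFR}^{(\ell)}\},$$

with $N_{\rm NFR}=\infty$ if $S$ is never covered. Define $N_{\rm UFR}$ in the same way from the single path that uses the sum of the $q$ RSS values.

**Assumption 2.1:** The matrix $\Sigma$ has unit diagonal and condition number at most a fixed $\kappa>1$.

**Assumption 2.2:** The vectors $\mathbf x$ and $\boldsymbol\varepsilon$ are centred and independent of each other. Their coordinates have uniformly bounded sub-Gaussian norms.

**Assumption 2.3:** Every $\beta_j$ has support $S$ and satisfies $\|\beta_j\|\le C_B$ for a constant $C_B$. Moreover, $s\to\infty$ and $s\Delta=o(\beta_{\min})$.

The common support is Assumption 4.3 of Bizuayehu et al. (2022). Their rate conditions imply $s\Delta=o(\beta_{\min})$ when $q\le p$. They also bound the spectrum of $\operatorname{cov}(\mathbf y)$. We do not impose that condition, which forces $q\beta_{\min}^2=O(1)$, but we return to it in Section 4.

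Throughout, let

$$\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \Gamma=\frac{(\log s)^2}{4\gamma}. \tag{2}$$

Then $\cosh\gamma=(\kappa+1)/(\kappa-1)$, and $\gamma\sim2/\sqrt\kappa$ as $\kappa\to\infty$.

## 3. Upper bound

We first record the benchmark. It is a version, for the present setting, of the linear bounds of Zhang (2011) and Kozbur (2017), and we claim no novelty for it.

**Proposition 3.1:** *Under Assumptions 2.1–2.3, there is $C=C(\kappa)$ such that $N_{\rm UFR}\le Cs$ and $N_{\rm NFR}\le Cqs$ with probability tending to one.*

Call a pair $(u,\phi)$ admissible if

$$u>1,\qquad \phi\ge0,\qquad \sinh\phi<\cos\Big(\frac{\pi}{2u}\Big)\sinh\gamma. \tag{3}$$

For $0\le x\le1$, define

$$f_\kappa(x)=\inf_{(u,\phi)\ {\rm admissible}}u\Big(1-\frac{x\phi}{\gamma}\Big),\qquad F_\kappa(x)=2\int_0^xf_\kappa(t)\,dt,\qquad c_\kappa=F_\kappa(1). \tag{4}$$

The function $f_\kappa$ is concave and upper semicontinuous, hence continuous, and $1-x\le f_\kappa(x)\le1$. For large $u$ we may take $\gamma-\phi=O(u^{-2})$. Thus $f_\kappa(1)=0$ and $1\le c_\kappa<2$.

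As $\kappa\downarrow1$ we have $\gamma\to\infty$, and for each fixed $u>1$ we may take $\phi=\gamma-O(1)$. Therefore, uniformly in $x$,

$$f_\kappa(x)\to1-x,\qquad F_\kappa(x)\to2x-x^2\qquad(\kappa\downarrow1). \tag{5}$$

**Theorem 3.2:** *Let Assumptions 2.1–2.3 hold, and fix $\epsilon>0$ and $x\in[0,1]$. There is a nonrandom set $V$, determined by $\Sigma$, $S$, $\kappa$ and $\epsilon$, such that with probability tending to one*

$$S_{\rm NFR}^{(\ell_*)}\subset V,\qquad |V|\le\exp\{(c_\kappa+\epsilon)\Gamma\}, \tag{6}$$

*and*

$$N_{\rm NFR}\le\exp\{(F_\kappa(x)+\epsilon)\Gamma\}+q\,s^{f_\kappa(x)+\epsilon}. \tag{7}$$

Neither $p$ nor $q$ appears in (6), and the same set $V$ serves for all coefficient matrices. In (7), the first term counts a pool of predictors common to all responses. The second counts the selections that fall outside this pool.

## 4. Lower bound

**Theorem 4.1:** *Fix $\kappa>1$ and $\tau,\varsigma\ge0$ with $\tau+\varsigma^2<1$. Let $s,p,q$ and $\mu>0$ depend on $n$ and satisfy*

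$$s\to\infty,\qquad \log p\ge\Gamma,\qquad \mu\le s^{-1/2},\qquad s^2\Delta=o(\mu).$$

*Then there are models (1) with $\mathbf x\sim N(0,\Sigma)$ and $\boldsymbol\varepsilon\sim N(0,I_q)$ that satisfy Assumptions 2.1–2.3, have all nonzero coefficients in $[\mu,(1+o(1))\mu]$, and obey*

$$\mathrm P\big(N_{\rm NFR}\ge\min\{q,e^{\tau\Gamma}\}\,s^{\varsigma}\big)\to1.$$

In the example, the irrelevant predictors form blocks attached to the nodes of a tree. Once a suitable half of a block is selected, the residual becomes correlated with one child of that block. The half that was selected determines the child. Small differences among the coefficients fix the order in which the relevant predictors enter, and this order in turn dictates the halves. Each response can thus be sent down a branch of our choice.

At depth $i$, both the block size and the number of children are roughly $se^{-2\gamma i}$. The product of these numbers over all depths is roughly $e^{\Gamma}$.

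If $qs\mu^2\le1$, the eigenvalues of $\operatorname{cov}(\mathbf y)=B^\top\Sigma B+I_q$ lie in $[1,1+4\kappa]$. Hence the factor $q$ is also necessary under the additional spectral condition of Bizuayehu et al. (2022), for $q$ up to $(s\mu^2)^{-1}$.

## 5. Worst-case model size

We now combine the bounds under the scaling of Bizuayehu et al. (2022). Fix positive constants with $\xi+6\xi_0+12\xi_{\min}<1$ and $\xi_0\le2\xi_{\min}$. The second inequality makes the minimal signal compatible with bounded $\|\beta_j\|$.

Let $s=\lfloor n^{\xi_0}\rfloor$, $p=\lfloor\exp(n^\xi)\rfloor$ and $q\le p$. Consider all Gaussian models with $\boldsymbol\varepsilon\sim N(0,I_q)$ that satisfy Assumptions 2.1–2.3 with $C_B=2$ and $\beta_{\min}\ge n^{-\xi_{\min}}$. Let $\mathcal N$ be the supremum, over these models, of the median of $N_{\rm NFR}$.

**Corollary 5.1:** *The following statements hold as $n\to\infty$.*

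*(i) For every $\kappa>1$, if $\log q=o(\Gamma)$, then $\mathcal N=qs^{1+o(1)}$.*

*(ii) For every $\kappa>1$, if $\log q\ge\Gamma$, then*

$$1-o(1)\le\frac{\log\mathcal N}{\Gamma}\le c_\kappa+o(1),$$

*where $c_\kappa<2$, and $c_\kappa\to1$ as $\kappa\downarrow1$.*

*(iii) For every $\tau\in(0,1)$ and $\epsilon>0$ there is $\kappa_0>1$ with the following property. If $1<\kappa\le\kappa_0$ and $\log q\sim\tau\Gamma$, then for all large $n$,*

$$q\,s^{\sqrt{1-\tau}-\epsilon}\le\mathcal N\le q\,s^{\sqrt{1-\tau}+\epsilon}.$$

Thus NFR can retain $n^{c\log n}$ predictors, for some $c>0$, on data for which UFR retains $O(s)$. It cannot retain more than $n^{C\log n}$, although $p$ and $q$ may both be of order $\exp(n^\xi)$.

## 6. Conclusion

The factor $q$ between naive and unified forward regression is a property of the procedures and not only of their analysis. It persists far beyond polynomially many responses and stops growing at a quasi-polynomial level. The results are asymptotic and concern the worst case. The example requires very large $s$ and does not describe typical designs.

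For fixed $\kappa$, we have not determined the exact saturation constant, which lies between $1$ and $c_\kappa$. Likewise, the exponent $\sqrt{1-\tau}$ is a lower bound for every $\kappa$, but we prove it sharp only as $\kappa\downarrow1$. Closing these gaps is left open.

## Appendix

The positive constants $c,C$ may change from line to line and never depend on $n,p,q,s$. Let $\lambda=\lambda_{\min}(\Sigma)$. Then $\kappa^{-1}\le\lambda\le1$, and the spectrum of $\Sigma$ lies in $[\lambda,\kappa\lambda]$.

### A.1 Proof of Proposition 3.1

For a square matrix $G$ and an index set $M$, let

$$G^M=G-G_{\cdot M}G_{MM}^{-1}G_{M\cdot}.$$

The rows and columns of $G^M$ indexed by $M$ vanish. If $G$ is Hermitian positive definite and $a\notin M$, then

$$0\le b^*G^Mb\le b^*Gb,\qquad b^*G^Mb-b^*G^{M\cup\{a\}}b=\frac{|(G^Mb)_a|^2}{G^M_{aa}}. \tag{A1}$$

Given $b$ with support $S$, let $z=z(M)$ be the vector that equals $b$ outside $M$ and satisfies $(\Sigma z)_M=0$. Put $g=g(M)=\Sigma z=\Sigma^Mb$. Since $z^\top\Sigma z\le b^\top\Sigma b$, we have $\|z\|\le\sqrt\kappa\|b\|$. Also,

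$$\lambda\|b_{S\setminus M}\|^2\le z^\top\Sigma z=z^\top g\le\|b_{S\setminus M}\|_1\|g\|_\infty. \tag{A2}$$

The *score* of $a\notin M$ is $|g_a|/(\Sigma^M_{aa})^{1/2}$, where $\lambda\le\Sigma^M_{aa}\le1$. The *sample score* is $[\{{\rm RSS}(M)-{\rm RSS}(M\cup\{a\})\}/n]^{1/2}$. Forward regression maximizes the sample score.

Consider a sequence $a_1,\dots,a_T$ and let $M_t=\{a_1,\dots,a_t\}$. We call it a *near-greedy path* for $b$ if $T$ is the first time that $S\subset M_T$, and each $a_{t+1}$ has at least half the largest score given $M_t$.

**Lemma A.1:** *For a near-greedy path, the times $0,\dots,T-1$ can be partitioned into sets $I_e$ with the following property. There are nonzero vectors $b^e$ supported in $S$ and numbers $K_e$ with $\sum_eK_e\le12s$ such that, for $t\in I_e$,*

$$|(\Sigma^{M_t}b^e)_{a_{t+1}}|^2\ge c\|b^e\|^2/K_e. \tag{A3}$$

*Moreover, $T\le Cs$. The constants depend only on $\kappa$.*

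**Proof:** For $e\in\mathbb Z$, let $I_e=\{t:2^{-e-1}<\|b_{S\setminus M_t}\|^2\le2^{-e}\}$, and discard the empty sets. Let $b^e$ be the restriction of $b$ to $S\setminus M_t$ at the first $t\in I_e$. Put $K_e=2^e\|b^e\|_1^2$.

For $t\in I_e$ we have $g(M_t)=\Sigma^{M_t}b^e$, and (A2) gives $\|g\|_\infty^2\ge\lambda^2\|b^e\|^2/(4K_e)$. Since $|g_{a_{t+1}}|\ge\sqrt\lambda\|g\|_\infty/2$, this proves (A3).

Let $s_e$ be the number of relevant predictors selected at the times in $I_e$. By the Cauchy–Schwarz inequality,

$$K_e^{1/2}\le\sum_{e'\ge e}2^{-(e'-e)/2}s_{e'}^{1/2}.$$

Young's convolution inequality gives $\sum_eK_e\le(1-2^{-1/2})^{-2}s\le12s$. Finally, summing (A3) over $I_e$ and using (A1) yields $|I_e|\le CK_e$. ∎

**Lemma A.2:** *Let Assumptions 2.1–2.3 hold and fix $C_0$. With probability tending to one, scores and sample scores differ by at most $Cs\Delta$, simultaneously for all responses, all $|M|\le C_0s$ and all $a\notin M$.*

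**Proof:** Let $X$ be the design matrix, $\mathcal E$ the error matrix and $\widehat\Sigma=X^\top X/n$. By Bernstein's inequality and a union bound, all entries of $\widehat\Sigma-\Sigma$ and $X^\top\mathcal E/n$ are $O(\Delta)$ with probability tending to one. We work on this event, noting that $s\Delta\to0$.

On vectors with at most $C_0s+1$ nonzero entries, the quadratic forms of $\widehat\Sigma$ and $\Sigma$ have ratio $1+O(s\Delta)$. Minimizing over vectors supported on $M\cup\{a\}$ with $a$th entry one gives $\widehat\Sigma^M_{aa}=\{1+O(s\Delta)\}\Sigma^M_{aa}$.

For response $j$, take $b=\beta_j$ and put $\tilde g=X^\top(Xz+\mathcal E_j)/n$, where $\mathcal E_j$ is the $j$th column of $\mathcal E$. Since $\|z\|_1\le C\sqrt s$, we have $\|\tilde g-g\|_\infty\le C\sqrt s\Delta$. As $g_M=0$, it follows that $\|\tilde g_M\|\le Cs\Delta$.

The observed response differs from $Xz+\mathcal E_j$ by a combination of the columns in $M$. The sample score therefore equals

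$$|\tilde g_a-\widehat\Sigma_{aM}\widehat\Sigma_{MM}^{-1}\tilde g_M|\big/(\widehat\Sigma^M_{aa})^{1/2}.$$

The inequality $\widehat\Sigma_{aM}\widehat\Sigma_{MM}^{-1}\widehat\Sigma_{Ma}\le\widehat\Sigma_{aa}$ implies $\|\widehat\Sigma_{MM}^{-1}\widehat\Sigma_{Ma}\|\le C$. Together with $|g_a|\le C$, this proves the lemma. ∎

We now prove the proposition. Take $C_0$ larger than the constant $C$ of Lemma A.1. By (A2), the largest score is at least $\lambda\beta_{\min}$ as long as $S\not\subset M$. On the event of Lemma A.2, each selection made before coverage and within $C_0s$ steps therefore has at least half the largest score.

Such an initial segment can be extended to a near-greedy path by exact greedy steps. By Lemma A.1, coverage must then occur within $Cs$ steps. Hence, with probability tending to one,

$$\text{for every } j,\ S_j^{(\ell_*)}\text{ is contained in a near-greedy path for }\beta_j. \tag{A4}$$

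This gives $N_{\rm NFR}\le Cqs$.

For UFR, replace $|b_a|$, $|g_a|$ and both kinds of score by their root mean squares over the responses. Then (A2) and Lemma A.1 hold with the same proofs, and Lemma A.2 carries over by the triangle inequality. This gives $N_{\rm UFR}\le Cs$. ∎

### A.2 Two lemmas used to prove Theorem 3.2

Write $\operatorname{Re}G=(G+G^*)/2$ and let $\mathrm i$ be the imaginary unit. The first lemma extends the Bessel inequality implied by (A1) to non-Hermitian matrices, at the cost of a power of the number of terms.

**Lemma A.3:** *Let $u>1$ and $\pi/(2u)<\alpha<\pi/2$. Suppose that $\|G\|\le C_1$ and $\operatorname{Re}(e^{\pm\mathrm i\alpha}G)\succeq c_1I$ for both signs, with $c_1>0$. Let $a_t\notin M_t$ for $t\le m$, and $M_t\cup\{a_t\}\subset M_{t+1}$ for $t<m$. Then, for every $b$,*

$$\sum_{t=1}^m|(G^{M_t}b)_{a_t}|^2\le Cm^{1-1/u}\|b\|^2,$$

*where $C$ depends only on $u,\alpha,c_1,C_1$.*

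**Proof:** Put $H_\pm=\operatorname{Re}(e^{\pm\mathrm i\alpha}G)$ and $\omega=(\pi-2\alpha)/(1-1/u)$, so that $\omega<\pi$. On the strip $0\le\operatorname{Im}\zeta\le\omega$, define

$$G_\zeta=\frac{H_++e^\zeta H_-}{1+e^\zeta}.$$

For $A,A'\ge0$, we have $|A+e^\zeta A'|\ge\cos(\omega/2)(A+|e^\zeta|A')$. Consequently $\|G_\zeta\|\le C$ and $|y^*G_\zeta y|\ge c\|y\|^2$ for all $y$. All principal submatrices of $G_\zeta$ thus have uniformly bounded inverses. The vector

$$\Phi(\zeta)=\big((G_\zeta^{M_t}b)_{a_t}\big)_{t\le m}$$

is therefore analytic, and $\|\Phi(\zeta)\|\le C\sqrt m\|b\|$ on the closed strip.

For real $\zeta$, the matrix $G_\zeta$ is Hermitian positive definite, so (A1) gives $\|\Phi(\zeta)\|\le C\|b\|$. At $\zeta_0=\mathrm i(\pi-2\alpha)$, the three lines theorem yields $\|\Phi(\zeta_0)\|^2\le Cm^{1-1/u}\|b\|^2$.

Finally, $e^{\mathrm i\alpha}H_+-e^{-\mathrm i\alpha}H_-=\mathrm i\sin(2\alpha)G$. Hence $G_{\zeta_0}=(\cos\alpha)G$, and the claim follows. ∎

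**Lemma A.4:** *Let $\mathcal U$ be a nonempty finite set of admissible pairs. There are constants $C_2,C_3$, depending only on $\kappa$ and $\mathcal U$, with the following property. Put*

$$m_k=C_2\min_{(u,\phi)\in\mathcal U}(se^{-2\phi k})^u,\qquad k\ge0.$$

*For every $\Sigma$ satisfying Assumption 2.1 and every $S$ of size $s$, there are sets $S=V_0\subset V_1\subset\cdots$ with*

$$|V_k|\le s\,C_3^k\prod_{j<k}(1+m_j), \tag{A5}$$

*such that every near-greedy path, for every $b$ with support $S$, has at most $m_k$ elements outside $V_k$.*

**Proof:** *Step 1: The sets.* Let $\varrho\le e^{-\gamma}/2$ be a small positive constant, to be fixed in Step 3. Define recursively

$$V_k=V_{k-1}\cup\bigcup_{j<k}\Big\{a:\|\Sigma_{a,V_j}\|^2>\frac{\varrho^{2(k-j)}}{1+m_j}\Big\}.$$

Since $\sum_a\|\Sigma_{a,V_j}\|^2\le\kappa^2|V_j|$,

$$|V_k|\le|V_{k-1}|+\kappa^2\sum_{j<k}\varrho^{-2(k-j)}(1+m_j)|V_j|.$$

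With $C_3=4\kappa^2\varrho^{-2}$, the bound (A5) follows by induction, because $C_3^{-1}+\kappa^2\sum_{l\ge1}(4\kappa^2)^{-l}<1$.

*Step 2: Along a path, $\Sigma$ is almost block tridiagonal.* Fix a near-greedy path with final set $M\supset S$. We argue by induction on $k$, assuming $|M\setminus V_j|\le m_j$ for all $j<k$. For $k=0$ nothing is assumed.

Define the level of $a\in M$ as the least $j\le k$ with $a\in V_j$, and as $k+1$ if there is none. Let $j'\ge j+2$ be two levels, so that $j<k$. At most $m_j$ elements have level $j'$, and they all lie outside $V_{j'-1}$. The $(j',j)$ block of $\Sigma_{MM}$ therefore has Frobenius norm at most $\varrho^{j'-j-1}$.

Let $\Sigma_l$ keep those entries of $\Sigma_{MM}$ whose row level minus column level is $l$. Then $\Sigma_{-l}=\Sigma_l^\top$ and $\|\Sigma_l\|\le\kappa$ for all $l$, and $\|\Sigma_l\|\le\varrho^{l-1}$ for $l\ge2$.

Let $D_\zeta$ be diagonal with entries $e^{\zeta\,{\rm level}(a)}$, and put

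$$\Sigma(\zeta)=D_\zeta\Sigma_{MM}D_\zeta^{-1}=\sum_le^{l\zeta}\Sigma_l,\qquad T(\zeta)=\Sigma_0+e^\zeta\Sigma_1+e^{-\zeta}\Sigma_{-1}.$$

For $|\operatorname{Re}\zeta|\le\gamma$, we have $\|\Sigma(\zeta)-T(\zeta)\|\le4e^{2\gamma}\varrho$. For imaginary $\zeta$, the matrix $\Sigma(\zeta)$ is Hermitian with spectrum in $[\lambda,\kappa\lambda]$.

*Step 3: The weighted matrix satisfies Lemma A.3.* Fix $(u,\phi)\in\mathcal U$. By (3), there is $\alpha\in(\pi/(2u),\pi/2)$ with $\sinh\phi<\cos\alpha\sinh\gamma$. Write $\cosh(\phi\pm\mathrm i\alpha)=Ae^{\pm\mathrm i\psi}$ with $A>0$. Then $A^2=\cos^2\alpha+\sinh^2\phi$, so

$$\cos\alpha\le A<\cos\alpha\cosh\gamma=\frac{\kappa+1}{\kappa-1}\cos\alpha.$$

Comparing the coefficients of $\Sigma_0$ and $\Sigma_{\pm1}$ shows that

$$\operatorname{Re}\{e^{\pm\mathrm i\alpha}T(\phi)\}=\frac{A+\cos\alpha}2\,T(\pm\mathrm i\psi)-\frac{A-\cos\alpha}2\,T(\pm\mathrm i\psi+\mathrm i\pi).$$

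Thus $G=\Sigma(\phi)$ has bounded norm and satisfies

$$\operatorname{Re}(e^{\pm\mathrm i\alpha}G)\succeq\Big[\frac\lambda2\{(\kappa+1)\cos\alpha-(\kappa-1)A\}-C\varrho\Big]I.$$

The term in braces is positive. Fix $\varrho$, depending only on $\kappa$ and $\mathcal U$, so that the right side is at least $cI$ for every pair in $\mathcal U$.

*Step 4: Counting.* Let $n_e$ be the number of $t\in I_e$ with $a_{t+1}\notin V_k$. The vector $b^e$ is supported on level zero. For these $t$ we therefore have

$$(G^{M_t}b^e)_{a_{t+1}}=e^{\phi(k+1)}(\Sigma^{M_t}b^e)_{a_{t+1}}.$$

Apply Lemma A.3 to these $n_e$ times only, and use (A3). This gives

$$c\,n_ee^{2\phi k}/K_e\le Cn_e^{1-1/u},$$

so $n_e\le(CK_ee^{-2\phi k})^u$. Since $u>1$ and $\sum_eK_e\le12s$,

$$|M\setminus V_k|=\sum_en_e\le C(se^{-2\phi k})^u.$$

The last constant depends neither on $k$ nor on $C_2$. Taking $C_2$ to be its maximum over $\mathcal U$ completes the induction. ∎

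### A.3 Proof of Theorem 3.2

Fix $\eta\in(0,1)$. By compactness and the continuity of $f_\kappa$, there is a finite set $\mathcal U$ of admissible pairs such that

$$\bar f(t):=\min_{(u,\phi)\in\mathcal U}u(1-t\phi/\gamma)\le f_\kappa(t)+\eta\qquad(0\le t\le1).$$

We include in $\mathcal U$ a pair with $\phi\ge\gamma/(1+\eta)$. Then $\bar f$ is nonincreasing on $[0,\infty)$, with $\bar f(1)\le\eta$ and $\bar f(1+2\eta)<0$.

Put $k_0=(\log s)/(2\gamma)$, so that $k_0\log s=2\Gamma$. In Lemma A.4 we have $m_k=C_2s^{\bar f(k/k_0)}$. Comparing the sum arising from (A5) with an integral gives, for $k=O(\log s)$,

$$\log|V_k|\le2\Gamma\int_0^{k/k_0}\max\{\bar f(t),0\}\,dt+O(\log s).$$

For $k=\lceil xk_0\rceil$, we obtain

$$\log|V_k|\le\{F_\kappa(x)+2\eta\}\Gamma+O(\log s),\qquad m_k\le C_2s^{f_\kappa(x)+\eta}.$$

By (A4), $N_{\rm NFR}\le|V_k|+qm_k$ with probability tending to one.

For $k=\lceil(1+2\eta)k_0\rceil$ and large $s$, we have $m_k<1$. Every near-greedy path then lies in $V:=V_k$, and

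$$\log|V|\le(c_\kappa+6\eta)\Gamma+O(\log s).$$

Choosing $\eta<\epsilon/7$ proves (6) and (7). ∎

### A.4 Proof of Theorem 4.1

Symbols introduced in Sections A.2 and A.3 are reused here with new meanings. Put $\theta=e^{-\gamma}$ and $\delta=1/\cosh\gamma$. Fix an integer $r\ge2$ with

$$\tau+\varsigma^2<\Big(\frac r{r+32}\Big)^2. \tag{A6}$$

Constants may depend on $\kappa$ and $r$, and $s$ is assumed large.

**Step 1: The design.** For an integer $d$ and $i\in[d]$, let $L_i$ be the least power of two that is at least $2\theta^{-2(d-i)/r}$. Put

$$L=L_1,\quad K=L^6,\quad R=L^4,\quad m_i=KRL_i^r,\quad J=L^{16}m_1,\quad \alpha_0=L^{-1/4}\sqrt{m_1}.$$

Take the largest $d$ with $2KJ\le s$. Then

$$s\asymp KJ=L^{r+32},\qquad m_i\asymp\theta^{2i}m_1,\qquad d=\frac r{r+32}\cdot\frac{\log s}{2\gamma}+O(1). \tag{A7}$$

Let $\mathcal H_i$ be the set of nonconstant rows of the Sylvester–Hadamard matrix of order $L_i$, viewed as functions $[L_i]\to\{\pm1\}$. A *pattern* of depth $i$ is a tuple $h=(h^1,\dots,h^r)\in\mathcal H_i^r$. We identify it with the function $h(t)=\prod_lh^l(t_l)$ on $[L_i]^r$. Distinct patterns are orthogonal to each other and to the constants.

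Form a tree with root $o$ at depth one. A node $v$ of depth $i<d$ has one child $vh$ for each pattern $h$ of depth $i$. Every node $v$ of depth $i$ carries a block of $m_i$ irrelevant predictors,

$$\Omega_v=\{(v,k,\rho,t):k\in[K],\ \rho\in[R],\ t\in[L_i]^r\}.$$

Let $\Omega=\bigcup_v\Omega_v$. By (A7), $\log(s+|\Omega|)\le\gamma d^2+O(\log s)<\Gamma$, so there is room for these predictors. Any remaining irrelevant predictors are independent of all the others and always have score zero.

A *task* of depth $i\in[d]$ is a triple $(i,\rho,\sigma)$ with $\rho\in[R]$, $\sigma\in\{\pm1\}^r$ and $\prod_l\sigma_l=1$. Number the tasks $\nu=1,\dots,P$ in order of nondecreasing depth. Here $P=d2^{r-1}R\le L^5$.

A *channel* is a triple $c=(\nu,l,\eta)$, where $\nu=(i,\rho,\sigma)$ is a task, $l\in[r]$ and $\eta\in\mathcal H_i$. Its depth is $i$. For a node $v$ of that depth, let $\Omega_{v,c}$ consist of the elements of $\Omega_v$ that have this value of $\rho$ and satisfy $\eta(t_l)=\sigma_l$.

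There are fewer than $K$ channels. Give each channel its own nonconstant Hadamard row $\chi_c$ of order $K$. Give it also two sets $S_c^+,S_c^-\subset S$ of size $J$, with all these sets disjoint. At least one relevant predictor belongs to none of them.

For each pair $(v,c)$ with ${\rm depth}(v)\le{\rm depth}(c)$, we define two vectors in $\mathbb R^p$. The first is supported on $\Omega_v$. If $v$ has depth $i$, it is

$$e_{v,c}=\begin{cases}\chi_c(k)/\sqrt{m_i}\ \text{ on }\Omega_v,& i<{\rm depth}(c),\\[6pt] \dfrac{\sinh(i\gamma)}{(r-\frac12)\,\delta\alpha_0\sinh\gamma}\,\mathbf 1_{\Omega_{v,c}},& i={\rm depth}(c).\end{cases}$$

We call the vectors in the second line *terminal*. The second vector is supported on the parent block, or on $S$ in the case of the root. For a parent $v'$ of depth $i$, it is

$$w_{v'h,c}=h(t)\chi_c(k)/\sqrt{m_i}\ \text{ on }\Omega_{v'},\qquad w_{o,c}=\frac{\alpha_0}J(\mathbf 1_{S_c^+}-\mathbf 1_{S_c^-}).$$

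Let $E$ and $W$ have columns $e_{v,c}$ and $w_{v,c}$ in the same order, and set

$$\Sigma=I-\delta(EW^\top+WE^\top).$$

We check Assumption 2.1. The nonterminal vectors $e_{v,c}$ and the nonroot vectors $w_{v,c}$ together form an orthonormal family. The vectors $w_{o,c}$ have disjoint supports and norm at most $L^{-8}$. Terminal vectors do not depend on $k$, so they are orthogonal to all these vectors.

The entries of a terminal vector of depth $i$ are $O(L^{1/4}m_i^{-1/2})$, so its squared norm is $O(L^{1/2}/R)$. At most $CL$ terminal vectors share a given $(v,\rho)$. Hence

$$\text{the matrix of terminal vectors has norm }O(L^{-5/4}). \tag{A8}$$

It follows that $E^\top W=0$, $\|E\|\le1$ and $\|W\|\le1$. Write $|y|_*=(\|E^\top y\|^2+\|W^\top y\|^2)^{1/2}$. Then

$$\|(\Sigma-I)y\|\le\delta|y|_*\le\delta\|y\|. \tag{A9}$$

So the condition number is at most $(1+\delta)/(1-\delta)=\kappa$. The diagonal is one because $e_{v,c}$ and $w_{v,c}$ have disjoint supports.

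**Step 2: The coefficients.** Choose any sequence of patterns $h_1,\dots,h_d$, one of each depth. It defines a branch $v_1=o$, $v_{i+1}=v_ih_i$. Let $H_i$ be the half of $\Omega_{v_i}$ on which $h_i(t)=1$.

For a task $\nu$ of depth $i$, let $c_l=(\nu,l,h_i^l)$ for $l\in[r]$, and put

$$A_\nu^\pm=\bigcup_lS_{c_l}^\pm,\qquad Q_\nu=\bigcap_l\Omega_{v_i,c_l}.$$

The sets $Q_\nu$ belonging to the tasks of depth $i$ partition $H_i$. Define $b$ by

$$b_a=\begin{cases}1+(2P-2\nu+2)L^{-12},&a\in A_\nu^-,\\ 1+(2P-2\nu+1)L^{-12},&a\in A_\nu^+,\\ 1,&\text{for the other }a\in S,\end{cases}$$

and $b_a=0$ outside $S$. Then $1\le b_a\le1+2L^{-7}$ on $S$.

Call $M$ a *state of task $\nu$* if

$$M=M'\cup\bigcup_{\nu'<\nu}(A_{\nu'}^-\cup Q_{\nu'}\cup A_{\nu'}^+),\qquad M'\subsetneq A_\nu^-\cup Q_\nu\cup A_\nu^+,$$

where $M'$ meets $A_\nu^+$ only if it contains $A_\nu^-\cup Q_\nu$. We will show that forward regression passes only through such states until all tasks are complete.

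Fix a state $M$ of a task $\nu$ of depth $i$. Put $N=M\setminus S$ and

$$\ell_c=(|M\cap S_c^-|-|M\cap S_c^+|)/J.$$

Then $N\cap\Omega_{v_j}=H_j$ for $j<i$. Also $\ell_c\in[0,1]$ for $c=c_1,\dots,c_r$, and $\ell_c=0$ for all other channels.

Let $z=z(M)$ and $\alpha_c=w_{o,c}^\top z$, and collect the $\alpha_c$ in a vector $\alpha$. The equation $g_N=0$ gives

$$z_N=\Sigma_{NN}^{-1}\mathbf f_N,\qquad g_\Omega=\mathcal T\alpha:=\Sigma_{\Omega N}\Sigma_{NN}^{-1}\mathbf f_N-\mathbf f,\qquad \mathbf f=\delta\sum_c\alpha_ce_{o,c}. \tag{A10}$$

We regard $\mathcal T$ as a linear map on arbitrary vectors indexed by the channels.

**Step 3: Scores of relevant predictors.** For $a\in S_c^\pm$, we have $g_a=z_a-\delta w_{o,c}(a)e_{o,c}^\top z$. By (A10),

$$|e_{o,c}^\top z|\le\|z_N\|\le C\|\alpha\|\le CL^{-8}\|z\|\le CL^{-8}\sqrt s.$$

Since $|w_{o,c}(a)|\le L^{-8}J^{-1/2}$ and $s\le CKJ$, it follows that $g_a=z_a+O(L^{-13})$. For the remaining $a\in S$, we have $g_a=z_a$.

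If $a\in S\setminus M$, then $\Sigma^M_{aa}\ge1-C\|\Sigma_{aM}\|^2\ge1-CL^{-16}$. Therefore

$${\rm score}(a)=b_a+O(L^{-13})\qquad(a\in S\setminus M). \tag{A11}$$

If $a\in S\cap M$, then $g_a=0$, so $z_a=O(L^{-13})$. Hence, uniformly in $c$,

$$\alpha_c=\alpha_0\{\ell_c+O(L^{-7})\}. \tag{A12}$$

**Step 4: Scores of irrelevant predictors.** Let $y$ be supported on $S\cup\Omega_{v_1}\cup\dots\cup\Omega_{v_i}$, and let $a\in\Omega_v$ with $v$ of depth $j$. Then

$$((I-\Sigma)y)_a=\delta\sum_ce_{v,c}(a)\,w_{v,c}^\top y+\delta\sum_{h,c}w_{vh,c}(a)\,e_{vh,c}^\top y.$$

At most one $h$ contributes, because at most one child of $v$ lies on the branch. The Cauchy–Schwarz inequality gives

$$|((\Sigma-I)y)_a|\le C(K/m_j)^{1/2}|y|_*, \tag{A13}$$

and the left side vanishes when $j>i+1$. Since $m_j\ge KR$, it follows that $\Sigma^M_{aa}=1-O(1/R)$ for $a\in\Omega\setminus N$.

We first dispose of the error term in (A12). By (A9), $\Sigma_{NN}=I-\delta U$, where $\|U\|\le1$ and $U$ links only consecutive depths. In terms of the Chebyshev polynomials $T_l$,

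$$\Sigma_{NN}^{-1}=\coth\gamma\,\Big\{I+2\sum_{l\ge1}\theta^lT_l(U)\Big\}.$$

For any $\alpha$, the vector $T_l(U)\mathbf f_N$ is supported on depths at most $l+1$. The part of $\Sigma_{NN}^{-1}\mathbf f_N$ on depths at least $j-1$ thus has norm at most $C\theta^j\|\alpha\|$.

Let $a\in\Omega\setminus N$ have depth $j$. Apply (A13) to this part, and bound $\mathbf f_a$ by the Cauchy–Schwarz inequality when $j=1$. We obtain

$$|(\mathcal T\alpha)_a|\le C(K/m_j)^{1/2}\theta^j\|\alpha\|\le CKm_1^{-1/2}\|\alpha\|_\infty.$$

The error term in (A12) therefore changes $g_a$ by $O(L^{-1})$.

We next evaluate $\mathcal T\alpha$ when $\alpha$ equals $\alpha_0$ on one channel $c\in\{c_1,\dots,c_r\}$ and is zero elsewhere. Put

$$\zeta_j=\alpha_0\frac{\sinh((i-j)\gamma)}{\sinh(i\gamma)},\qquad z^0=\sum_{j=1}^{i-1}\zeta_j(e_{v_j,c}+w_{v_{j+1},c}).$$

Then $\zeta_0=\alpha_0$, $\zeta_i=0$ and $2\zeta_j=\delta(\zeta_{j-1}+\zeta_{j+1})$. The $j$th summand is supported on $H_j\subset N$. The orthogonality relations of Step 1 give

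$$g^0:=(\Sigma z^0)_\Omega-\mathbf f=\sum_{j=1}^{i-1}(\zeta_j-\delta\zeta_{j-1})(e_{v_j,c}-w_{v_{j+1},c})-\frac{\mathbf 1_{\Omega_{v_i,c}}}{r-\frac12}.$$

The sum on the right vanishes on $N$. Its entries at depth $j$ are $O(\alpha_0\theta^jm_j^{-1/2})=O(L^{-1/4})$.

Put $z'=\mathbf 1_{\Omega_{v_i,c}\cap N}/(r-\frac12)$ and $z''=\Sigma_{NN}^{-1}z'$, extended by zero. Since $g^0_N=-z'$, we have $\Sigma_{NN}^{-1}\mathbf f_N=z^0+z''$. Hence $\mathcal T\alpha=g^0+(\Sigma z'')_\Omega$.

The vector $z'$ is supported on a single value of $\rho$, whereas the orthonormal family of Step 1 does not depend on $\rho$. The projection of $z'$ on the span of that family thus has norm at most $R^{-1/2}\|z'\|$. Together with (A8), this gives

$$|z'|_*\le CL^{-5/4}(m_i/R)^{1/2}.$$

Moreover, $z''-z'=\Sigma_{NN}^{-1}((I-\Sigma)z')_N$, so (A9) gives $|z''|_*\le C|z'|_*$. Since $m_j\ge m_i/C$ for $j\le i+1$, the bound (A13) shows that

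$$|(\Sigma z'')_a|\le C(K/R)^{1/2}L^{-5/4}=CL^{-1/4}\qquad(a\in\Omega\setminus N).$$

By linearity and (A12), we conclude that

$${\rm score}(a)=\frac1{r-\frac12}\sum_{l=1}^r\ell_{c_l}\mathbf 1\{a\in\Omega_{v_i,c_l}\}+O(L^{-1/4})\qquad(a\in\Omega\setminus M). \tag{A14}$$

All error bounds are uniform over states and pattern sequences.

**Step 5: The path.** By (A11), every unselected relevant predictor has score $1+o(1)$. By (A14), every unselected irrelevant predictor outside $Q_\nu$ has score at most $(r-1)/(r-\frac12)+o(1)$. There are three cases.

(i) If $A_\nu^-\not\subset M$, the unselected elements of $A_\nu^-$ beat every unselected predictor outside $A_\nu^-\cup Q_\nu$.

(ii) If $A_\nu^-\subset M$ but $Q_\nu\not\subset M$, then $\ell_{c_l}=1$ for all $l$. The unselected elements of $Q_\nu$ have score $r/(r-\frac12)+o(1)$ and beat all others.

(iii) If $A_\nu^-\cup Q_\nu\subset M$, the unselected elements of $A_\nu^+$ beat all others.

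In every case the margin is at least $L^{-12}/2\ge1/s$. The next selection therefore leads to another state or completes the last task.

Give each response a pattern sequence and the coefficient vector $\mu b$. Assumptions 2.1–2.3 then hold with $C_B=2$. The margins are at least $\mu/s$, while the sampling error in Lemma A.2 is $O(s\Delta)=o(\mu/s)$.

The empty set is a state of the first task. With probability tending to one, all responses therefore complete all their tasks, each in exactly

$$2rJP+\sum_im_i/2\le2s$$

steps. At that time each response has selected its sets $H_1,\dots,H_d$. None has selected a relevant predictor outside $\bigcup_c(S_c^+\cup S_c^-)$, so NFR has not yet covered $S$.

**Step 6: Counting.** Choose $i$ with $d-i=\lceil\varsigma(\log s)/(2\gamma)\rceil$. This is possible by (A6) and (A7). Then $m_i/2\ge\theta^{-2(d-i)}\ge s^\varsigma$. The logarithm of the number of nodes of depth $i$ is

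$$\sum_{j<i}r\log(L_j-1)\ge2\gamma\sum_{j<i}(d-j)=\Big\{\Big(\frac r{r+32}\Big)^2-\varsigma^2\Big\}\Gamma+O(\log s)\ge\tau\Gamma.$$

Assign the pattern sequences so that the $q$ branches pass through as many different nodes of depth $i$ as possible. The corresponding sets $H_i$ are disjoint and have $m_i/2$ elements each. Hence $N_{\rm NFR}\ge\min\{q,e^{\tau\Gamma}\}s^\varsigma$. ∎

### A.5 Proof of Corollary 5.1

The conditions of Theorem 4.1 hold with $\mu=n^{-\xi_{\min}}$, because $\xi+4\xi_0+2\xi_{\min}<1$ and $\xi_0\le2\xi_{\min}$. The upper bounds hold along every sequence of models in the class, so they apply to $\mathcal N$.

For (i), combine Proposition 3.1 with Theorem 4.1, taking $\varsigma$ close to one and $\tau>0$ small. For (ii), combine (5) and (6) with Theorem 4.1, taking $\varsigma=0$ and $\tau$ close to one.

The lower bound in (iii) follows from Theorem 4.1 with a slightly larger value of $\tau$. For the upper bound, choose $x\in(0,1)$ with $2x-x^2<\tau$ and $1-x<\sqrt{1-\tau}+\epsilon/2$. By (5), for $\kappa$ close enough to one,

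$$F_\kappa(x)<\tau,\qquad f_\kappa(x)<\sqrt{1-\tau}+\epsilon/2.$$

Apply (7) with a sufficiently small tolerance. For large $n$, its first term is at most $q$, and the sum is at most $qs^{\sqrt{1-\tau}+\epsilon}$. ∎
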